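\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

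\title{Optimal Inapproximability of Stackelberg Games\\ with Law-Invariant Convex Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Stackelberg game with convex-risk utilities, rewards in $[0,1]$ depend on a random environment, and each player evaluates them by a concave monetary criterion. Sinha (2026) proved that, for entropic utilities, computing an $\epsilon$-equilibrium is NP-hard when $\epsilon$ is about $2.5\times10^{-5}$. We obtain the optimal bound. It is NP-hard to distinguish leader value $1$ from leader value $0$, so the problem is hard for every $\epsilon<1$. This holds for every fixed law-invariant follower utility that differs from the expectation on $[0,1]$-valued rewards, and it holds under Sinha's active-tie independence condition. For entropic utility, the same gap persists with two follower actions, with two leader actions, or, without active-tie independence, with two environmental samples. We also give two algorithms for entropic utilities with fixed risk parameters, in which each player may lose $\delta$. The first is polynomial in the input size and $\log(1/\delta)$ when two of the three dimensions are bounded, or when the number of samples is bounded and active-tie independence holds. The second handles all dimensions in polynomial time for every fixed $\delta$.
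\end{abstract}

\section{Introduction}

Stackelberg games are useful in applications in large part because an optimal commitment against an expectation-maximizing follower can be found by linear programming~\cite{conitzer}. Sinha~\cite{sinha} recently introduced Convex-risk Utilities based Stackelberg Games (CUSGs), in which payoffs in $[0,1]$ depend on one of $K$ environmental samples and each player has its own attitude toward this risk. He showed that the follower's response is unique under two conditions, strict concavity modulo translations and active-tie independence. His hardness theorem~\cite[Theorem~2]{sinha} states that, even under these conditions, computing an $\epsilon$-equilibrium is NP-hard for all $\epsilon$ up to a constant $\epsilon_0$.

That reduction gives $\epsilon_0<1/39936$. It therefore leaves open an efficient algorithm that loses, say, $0.001$ of the payoff range. It is also specific to entropic utility, and it needs many leader actions, many follower actions, and many samples. We determine how large the unavoidable loss is, which risk attitudes cause it, and which dimensions of the game it depends on.

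Our main result is that \emph{it is NP-hard to distinguish games of value $1$ from games of value $0$}, under either tie-breaking convention. Unless $\mathrm P=\mathrm{NP}$, no efficient algorithm guarantees an additive loss $\epsilon<1$ or any positive fraction of the optimal value. This is best possible, since every commitment loses at most $1$. The result holds under active-tie independence for \emph{every fixed law-invariant follower utility that is not risk neutral on $[0,1]$}. With a risk-neutral leader, the remaining case is the classical linear one, so we obtain a dichotomy. The underlying mechanism is simple. A random reward that is added to all follower actions has no effect on a risk-neutral follower. For any other follower it can change the weights placed on the samples, and the leader can use this to make the incentive constraints nonconvex.

The full gap also survives when one dimension of the game equals two. \emph{Two samples} suffice for all the utilities above if active-tie independence is not required. With that condition in force, \emph{two leader actions} suffice for every strictly risk-averse law-invariant follower. This covers entropic utility, Conditional Value at Risk (CVaR), and mean-semideviation (MSD). Likewise, \emph{two follower actions} suffice for law-invariant utilities with a local mean--variance expansion, such as entropic utility. This last reduction proves strong NP-hardness, while the others use numbers with polynomially many bits.

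Finally, we give matching algorithms for entropic utilities with fixed risk parameters. They allow the follower's response, as well as the leader's value, to be suboptimal by $\delta$. Time polynomial in the input size and $\log(1/\delta)$ suffices if two of the three dimensions are bounded, or if $K$ is bounded and active-tie independence holds. Our reductions rule this out in the other cases of Table~\ref{tab:summary}. For unrestricted dimensions we give a polynomial-time approximation scheme, and we show that no fully polynomial one exists unless $\mathrm P=\mathrm{NP}$.

\section{Related Work}

\paragraph{Commitment under Risk and Uncertainty.}
The closest work is~\cite{sinha}. We take from it the model, the follower's dual problem, and the device of giving follower actions private samples to obtain affine independence. Its reduction makes the leader's value track the size of a cut. Up to a small error, all its values lie in $[1/2,17/32]$, so a better gap for maximum cut would not yield our theorem. Inapproximability is also known for commitment against many follower types~\cite{letchford} and against an adversarial, approximately optimal follower~\cite{gan}. Our hard games have one follower, who has a known utility and optimizes exactly. Fiat and Papadimitriou~\cite{fiat} study the hardness caused by risk attitudes in simultaneous-move games. In persuasion of a risk-conscious receiver~\cite{anunrojwong}, Chen~\cite{chen} shows that CVaR is tractable and that succinctly described polyhedral preferences are NP-hard with two receiver actions. There the hard instance is encoded in the preference. Here the preference is fixed, and CVaR is already hard.

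\paragraph{Nonconvex and Bilevel Optimization.}
Matsui~\cite{matsui} proved that minimizing a product of two linear functions over a polytope is NP-hard. Hardness for linear programs whose matrix depends on one parameter appears in~\cite{bresler,boveroux}. Our Lemma~\ref{lem:source} is a version of these results with an explicit error tolerance, and its proof adapts Matsui's linearization with geometric weights. Sugishita and Carvalho~\cite{sugishita} show that bilevel linear programming is NP-hard with one upper-level variable, whose ternary digits encode a truth assignment; we use such an encoding too. These results rely on freely chosen constraints, whereas both players in a CUSG optimize over fixed simplices. Bilevel linear programs with boundedly many follower variables are tractable~\cite{deng}, in contrast with our two-action result. Our approximation scheme uses the sampling method of~\cite{althofer,lipton} in the dimension-free form associated with Maurey (see~\cite{barman}). Sampling is combined with linear programming in a similar way in the quasi-polynomial schemes of~\cite{gan,chen}. Zhang~\cite{zhang} proves a support bound for optimal commitments against quantal followers, analogous to our Proposition~\ref{prop:sparse}(i).

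\section{Preliminaries and Model}

\paragraph{Convex-Risk Utilities.}
We identify a random reward on a finite probability space with its vector of realizations. A \emph{convex-risk utility} is a concave, monotone function $\rho$ with $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$ for all constants $c$. It has a representation
\begin{equation}\label{eq:penalty}
\rho(\bz)=\min_{\bq\in\Delta_K}\{\bq^\top\bz+\alpha(\bq)\}
\end{equation}
with a convex, lower semicontinuous penalty $\alpha$~\cite{follmer}. We write $\partial\rho(\bz)$ for its set of supergradients at $\bz$. It is \emph{strictly concave modulo translations} if it is strictly concave on every segment whose endpoints differ by a nonconstant reward.

To use one risk attitude in games of different sizes, we work with \emph{law-invariant} utilities. Such a $\rho$ is a convex-risk utility on every finite space with rational probabilities, and $\rho(X)$ depends only on the distribution of $X$. All the named utilities in~\cite{sinha} are of this kind.

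\begin{definition}[Risk attitudes]
A law-invariant convex-risk utility $\rho$ is
\begin{enumerate}
\item \emph{risk neutral} if $\rho(X)=\E X$ for every $[0,1]$-valued $X$;
\item \emph{strictly risk averse} if $\rho(X)<\E X$ for every nonconstant $X$;
\item \emph{locally quadratic} if there are constants $\theta,C>0$ such that
\begin{equation}\label{eq:quadratic}
\Bigl|\rho(X)-\E X+\frac\theta2\Var X\Bigr|\le C\|X\|_\infty^3\qquad\text{whenever }\|X\|_\infty\le1.
\end{equation}
\end{enumerate}
\end{definition}

The \emph{entropic utility} $\rho(X)=-\theta^{-1}\log\E e^{-\theta X}$, with $\theta>0$, is strictly concave modulo translations~\cite[Lemma~1]{sinha}. For an increasing, strictly convex loss $\varphi$, the \emph{shortfall utility} is defined by $\E\varphi(\rho(X)-X)=\varphi(0)$. CVaR at a level below one and MSD with a positive weight are strictly risk averse directly from their definitions. Proofs of all lemmas and propositions are in Appendix~\ref{app:proofs}.

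\begin{lemma}[Properties of law-invariant utilities]\label{lem:classes}
Every law-invariant convex-risk utility satisfies $\rho(X)\le\E X$. If it is strictly concave modulo translations, then it is strictly risk averse. Entropic utility is locally quadratic, and so is shortfall utility when $\varphi$ is $C^3$ and $\varphi'(0),\varphi''(0)>0$.
\end{lemma}

\paragraph{The Game.}
The leader $L$ and follower $F$ have action sets $A_L,A_F$ of sizes $n_L,n_F$. The input lists rational probabilities $p_1,\dots,p_K>0$ of samples $\xi_1,\dots,\xi_K$ and rational payoffs $u_\nu(i,j\mid\xi_k)\in[0,1]$ for $\nu\in\{L,F\}$. The utilities $\rho_L,\rho_F$ are fixed and are not part of the input. A mixed profile $(\bx,\by)$ gives player $\nu$ the reward vector $\bg_\nu(\bx,\by)$ and utility $U_\nu(\bx,\by)$, where
\[
g_{\nu,k}(\bx,\by)=\sum_{i,j}x_iy_j\,u_\nu(i,j\mid\xi_k),\qquad U_\nu(\bx,\by)=\rho_\nu(\bg_\nu(\bx,\by)).
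\]
We write $\bg_\nu(\bx,j)$ when the follower plays the pure action $j$. The follower's \emph{regret} is
\[
\reg(\bx,\by)=\max_{\by'\in\Delta(A_F)}U_F(\bx,\by')-U_F(\bx,\by),
\]
and $BR_F(\bx)$ is the set of responses with zero regret. The optimistic and pessimistic values are
\[
V^+=\max_{\bx}\max_{\by\in BR_F(\bx)}U_L(\bx,\by),\qquad V^-=\sup_{\bx}\min_{\by\in BR_F(\bx)}U_L(\bx,\by).
\]
An \emph{$\epsilon$-Stackelberg equilibrium} is a pair with $\by\in BR_F(\bx)$ and $U_L(\bx,\by)\ge V^+-\epsilon$. For $\epsilon=0$ we call it an \emph{optimistic equilibrium}. By continuity, the optimistic equilibria form a nonempty compact set.

\section{Equilibrium and Sparsity}

For a distribution $\bq$ on the samples, define the deficit of action $j$ and the set of tied actions by
\[
\ell_j(\bx,\bq)=\max_{j'\in A_F}\bq^\top\bg_F(\bx,j')-\bq^\top\bg_F(\bx,j),\qquad J_F(\bx,\bq)=\{j:\ell_j(\bx,\bq)=0\}.
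\]
Let $\alpha_F$ be the penalty of $\rho_F$. By the minimax theorem, the dual problem
\begin{equation}\label{eq:dual}
\min_{\bq\in\Delta_K}\Bigl\{\alpha_F(\bq)+\max_{j\in A_F}\bq^\top\bg_F(\bx,j)\Bigr\}
\end{equation}
attains its minimum, which equals $\max_\by U_F(\bx,\by)$; see~\cite[Section~4]{sinha}. We use this duality in the following standard form.

\begin{lemma}[Best-response certificates]\label{lem:certificate}
Fix $\bx$, and say that $\bq$ \emph{certifies} $\by$ if $\bq\in\partial\rho_F(\bg_F(\bx,\by))$ and $\supp\by\subseteq J_F(\bx,\bq)$.
\begin{enumerate}
\item[(i)] Every minimizer of~\eqref{eq:dual} certifies every best response.
\item[(ii)] If $\bq$ certifies $\by$, then $\by\in BR_F(\bx)$, and $\reg(\bx,\by')\ge\sum_jy'_j\,\ell_j(\bx,\bq)$ for all $\by'\in\Delta(A_F)$.
\end{enumerate}
\end{lemma}

The next condition is Assumption~1 of~\cite{sinha}. We impose it only where stated.

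\begin{assumption}[Active-tie independence]\label{ass:ati}
At each commitment $\bx$, Problem~\eqref{eq:dual} has a minimizer $\bq$ for which the vectors $\bg_F(\bx,j)$, $j\in J_F(\bx,\bq)$, are affinely independent.
\end{assumption}

If this holds and $\rho_F$ is strictly concave modulo translations, then the best response is unique and continuous, and it uses at most $K$ actions~\cite[Theorem~1]{sinha}. The assumption also limits the support that the \emph{leader} needs. At most $K$ actions are tied, so a small change of commitment must satisfy only $O(K)$ linear equations to preserve the response and both reward vectors.

\begin{proposition}[Sparse optimal commitments]\label{prop:sparse}
(i) Every CUSG has an optimistic equilibrium with $|\supp\bx|\le2Kn_F+1$ and $|\supp\by|\le2K+1$. (ii) Under Assumption~\ref{ass:ati}, it has one with $|\supp\bx|\le3K$ and $|\supp\by|\le K$.
\end{proposition}

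\section{Hardness of Approximation}

Every game in this section has a set $T\subseteq A_F$ of \emph{target actions}. The leader's payoff is $1$ if the follower plays a target action and $0$ otherwise. Thus $U_L(\bx,\by)=\by(T):=\sum_{j\in T}y_j$ for every choice of $\rho_L$. We call the game \emph{winning} if, at some commitment, all best responses are supported on $T$. We call it \emph{losing} if no best response to any commitment uses $T$. Winning games have $V^+=V^-=1$, and losing games have $V^+=V^-=0$.

\paragraph{Source Problem: A Linear System with One Parameter.}
The first two reductions start from 3SAT in the following form.

\begin{lemma}[One-parameter encoding]\label{lem:source}
From a 3CNF formula $\mathcal F$ one can compute, in polynomial time, a rational $\gamma\in(0,1]$ and rational $m\times N$ matrices $P_0,P_1$ with entries in $[-1/2,1/2]$ such that $P(t)=(1-t)P_0+tP_1$ has the following properties.
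\begin{enumerate}
\item[(i)] If $\mathcal F$ is satisfiable, then $P(t)\bv=\zero$ for some $t\in[0,1]$ and $\bv\in\Delta_N$.
\item[(ii)] If $\|P(t)\bv\|_\infty\le\gamma$ for some $t\in\R$ and $\bv\in\Delta_N$, then $\mathcal F$ is satisfiable. A polynomial-time rounding of $t$ alone, or of $\bv$ alone, gives a satisfying assignment.
\end{enumerate}
\end{lemma}

\paragraph{Reduction with Two Samples.}
Here the leader chooses $\bv$ directly, and $t$ is determined by the weight that the follower places on the first sample. The leader steers that weight through a background reward
\[
\bh(s)=\bigl((1+s)/2,\ (1-s)/2\bigr)
\]
that is common to all follower actions. Any departure from risk neutrality lets the leader reach a whole interval of weights.

\begin{lemma}[Reachable weights]\label{lem:weights}
Let $\rho_F$ be law invariant and not risk neutral. There are rationals $p,R\in(0,1)$ and $0<\lambda_0<\lambda_1<1$ with the following property on the two-point space with probabilities $(p,1-p)$. For each $\lambda\in[\lambda_0,\lambda_1]$, there is $s\in[-R,R]$ with $(\lambda,1-\lambda)\in\partial\rho_F(\bh(s))$.
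\end{lemma}

These four constants are all that the reduction needs to know about $\rho_F$. Set
\[
t_1=\frac{1-\lambda_0}{\lambda_1-\lambda_0},\qquad t_2=\frac{-\lambda_0}{\lambda_1-\lambda_0},\qquad \eta=\frac{(1-R)(\lambda_1-\lambda_0)}4,
\]
and let $\widehat P(t)$ be the $2m\times N$ matrix obtained by stacking $P(t)$ and $-P(t)$. The \emph{two-sample game} has sample probabilities $(p,1-p)$ and
\[
A_L=\{1,\dots,N\}\times\{-R,R\},\qquad A_F=\{0,1,\dots,2m\},\qquad T=\{0\}.
\]
For a commitment $\bx$, let $\bv\in\Delta_N$ be the distribution of the first component and let $s$ be the mean of the second. Every pair $(\bv,s)\in\Delta_N\times[-R,R]$ arises in this way. The follower's rewards are
\begin{equation}\label{eq:twosample}
g_{F,k}(\bx,0)=h_k(s),\qquad g_{F,k}(\bx,j)=h_k(s)+\eta\bigl((\widehat P(t_k)\bv)_j-\gamma/2\bigr)\quad(j\ge1).
\end{equation}
These expressions are affine in $\bx$, so they define pure payoffs. The entries of $P(t_k)$ have magnitude at most $(|1-t_k|+|t_k|)/2\le1/(\lambda_1-\lambda_0)$. Hence each payoff is within $(1-R)/2$ of $h_k(\pm R)$ and lies in $[0,1]$.

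To obtain Assumption~\ref{ass:ati}, we also define the \emph{split game}. Divide the first sample into $2m+1$ equally likely parts, indexed by $A_F$. Keep the rewards~\eqref{eq:twosample}, except that each action $j\ge1$ receives an extra $\eta\gamma/4$ in part $j$. The same bound keeps these payoffs in $[0,1]$.

\begin{proposition}[Two-sample and split games]\label{prop:samples}
Let $\rho_F$ be law invariant and not risk neutral. Both games have the following properties.
\begin{enumerate}
\item[(i)] If $\mathcal F$ is satisfiable, the game is winning.
\item[(ii)] If the marginal $\bv$ of $\bx$ satisfies $\|P(t)\bv\|_\infty>\gamma$ for all $t\in\R$, then $\reg(\bx,\by)\ge\Gamma_1\,\by(T)$ for all $\by$, where $\Gamma_1=\eta\gamma/2$.
\end{enumerate}
\end{proposition}

\paragraph{Reduction with Two Leader Actions.}
Now the leader chooses only $t$, and the follower searches for $\bv$ by hedging. For $\br\in\R^M$, let $Z(\br)$ be the reward on $2M$ equally likely samples $(k,+),(k,-)$ that takes the values $1/2+r_k$ and $1/2-r_k$. Its risk premium is
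\[
D(\br)=1/2-\rho_F(Z(\br)).
\]
The function $D$ is convex and $D(\zero)=0$. By law invariance, it is unchanged by permutations and sign changes of the coordinates. If $\rho_F$ is strictly risk averse, then $D(\br)>0$ for $\br\ne\zero$.

Let $A_L=\{0,1\}$, and identify a commitment with the probability $t$ of action $1$. For each column $j$ of $P(t)$, the follower has a target action $j^+$ and a nontarget action $j^-$. Put $\sigma=\gamma/32$ and $M=1+m+2N$. Action $j^\pm$ gives the reward $Z(\br(t,j^\pm))$, where
\begin{equation}\label{eq:twoleader}
\br(t,j^+)=\bigl(4\sigma;\ P(t)\be_j;\ \sigma\be_{j^+}\bigr),\qquad
\br(t,j^-)=\bigl(8\sigma;\ \tfrac12P(t)\be_j;\ \sigma\be_{j^-}\bigr).
\end{equation}
The three blocks have lengths $1$, $m$ and $2N$, and the first coordinate has index $0$. All coordinates are affine in $t$ and lie in $[-1/2,1/2]$, so this defines payoffs in $[0,1]$.

A nontarget action halves the risk in the middle block and doubles the small risk in coordinate $0$. The follower accepts this exchange if the middle block cannot be hedged, and rejects it if that block can be hedged perfectly. Because one risk is compared with another, the same game works for all strictly risk-averse utilities.

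\begin{proposition}[Two leader actions]\label{prop:leader}
Let $\rho_F$ be law invariant and strictly risk averse.
\begin{enumerate}
\item[(i)] If $\mathcal F$ is satisfiable, the game~\eqref{eq:twoleader} is winning.
\item[(ii)] If $t\in[0,1]$ satisfies $\|P(t)\bv\|_\infty>\gamma$ for all $\bv\in\Delta_N$, then $\reg(t,\by)\ge\Gamma_2\,\by(T)$ for all $\by$, where $\Gamma_2=D(4\sigma\be_0)/16>0$.
\end{enumerate}
\end{proposition}

\paragraph{Reduction with Two Follower Actions.}
With two actions there is only one incentive constraint, and we make it a quadratic form. An instance of \textsc{Clique} asks whether an $n$-vertex graph has clique number $\omega\ge\omega_0$, where $2\le\omega_0\le n$. If $H$ is its adjacency matrix, the Motzkin--Straus theorem~\cite{motzkin} gives $\max_{\bx\in\Delta_n}\bx^\top H\bx=1-1/\omega$. Set
\[
B=H-\Bigl(1-\frac1{2\omega_0}-\frac1{2(\omega_0-1)}\Bigr)\one\one^\top,\qquad \mu=\frac1{2n^2}.
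\]
The entries of $B$ lie in $[-1,1]$. Since $\mu\le1/(2\omega_0(\omega_0-1))$,
\begin{equation}\label{eq:clique}
\max_{\bx\in\Delta_n}\bx^\top B\bx\ge\mu\ \text{ if }\omega\ge\omega_0,\qquad
\max_{\bx\in\Delta_n}\bx^\top B\bx\le-\mu\ \text{ if }\omega<\omega_0.
\end{equation}

Let $\rho_F$ satisfy~\eqref{eq:quadratic}, and fix an integer $C_1\ge16+64C/\theta$. Put $M=n+1$ and $\tau=1/(C_1n^2M)$. The leader's actions are the vertices, $A_F=\{0,1\}$, and $T=\{1\}$. If the follower plays action $1$ with probability $y$, its reward is $Z(\br(\bx,y))$, where
\begin{equation}\label{eq:twofollower}
\br(\bx,y)=\bigl(y\tau^3;\ \tau^2\bx-y\tau^3B\bx\bigr)\in\R^M.
\end{equation}
This is affine in each player's strategy, and its coordinates have magnitude at most $1/2$. The term $\tau^2\bx$ is a background risk. The target action adds a smaller risk, which is negatively correlated with the background exactly when $\bx^\top B\bx>0$.

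\begin{proposition}[Two follower actions]\label{prop:follower}
Let $\rho_F$ be law invariant and locally quadratic.
\begin{enumerate}
\item[(i)] If $\bx^\top B\bx\ge\mu$, then $y=1$ is the only best response in the game~\eqref{eq:twofollower}.
\item[(ii)] If $\bx^\top B\bx\le-\mu$, then $\reg(\bx,y)\ge\Gamma_3\,y$ for all $y\in[0,1]$, where $\Gamma_3=\theta\mu\tau^5/(2M)=\Theta(n^{-18})$.
\end{enumerate}
\end{proposition}

\paragraph{Structural Assumptions and the Full Gap.}
Three of the four games satisfy active-tie independence in a strong form.

\begin{proposition}[Affine independence]\label{prop:independence}
In the split game and in the games~\eqref{eq:twoleader} and~\eqref{eq:twofollower}, the vectors $\bg_F(\bx,j)$, $j\in A_F$, are affinely independent at every commitment. In particular, Assumption~\ref{ass:ati} holds.
\end{proposition}

\begin{theorem}[Optimal inapproximability]\label{thm:main}
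Fix a law-invariant convex-risk utility $\rho_F$ for the follower and any convex-risk utility for the leader. It is NP-hard to distinguish $V^+=V^-=1$ from $V^+=V^-=0$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\rho_F$ is not risk neutral, and the games satisfy Assumption~\ref{ass:ati};
\item[(b)] $\rho_F$ is not risk neutral, and $K=2$;
\item[(c)] $\rho_F$ is strictly risk averse, $n_L=2$, and the games satisfy Assumption~\ref{ass:ati};
\item[(d)] $\rho_F$ is locally quadratic, $n_F=2$, and the games satisfy Assumption~\ref{ass:ati}.
\end{enumerate}
In case (d) the problem is strongly NP-hard. In all four cases and for every $\epsilon\in(0,1)$, it is NP-hard to compute an $\epsilon$-Stackelberg equilibrium, even if only its commitment must be output.
\end{theorem}

\begin{proof}
Use the split game for (a), the two-sample game for (b), the game~\eqref{eq:twoleader} for (c), and the game~\eqref{eq:twofollower} for (d). Each is constructed in polynomial time, and Proposition~\ref{prop:independence} gives Assumption~\ref{ass:ati} where it is claimed.

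In cases (a)--(c), a satisfiable formula gives a winning game by part (i) of Propositions~\ref{prop:samples} and~\ref{prop:leader}. If the formula is unsatisfiable, Lemma~\ref{lem:source}(ii) gives $\|P(t)\bv\|_\infty>\gamma$ for all $t$ and $\bv$. Part (ii) of these propositions then applies at every commitment. A response with zero regret therefore has $\by(T)=0$, and the game is losing. In case (d), the same conclusions follow from~\eqref{eq:clique} and Proposition~\ref{prop:follower}. All numerators and denominators in that game are polynomially bounded in $n$, so the hardness is strong.

Now suppose that a polynomial-time algorithm outputs a rational commitment $\widehat\bx$ that belongs to an $\epsilon$-Stackelberg equilibrium. On a yes-instance, some best response to $\widehat\bx$ has $\by(T)\ge1-\epsilon>0$. The hypothesis of part (ii) of the relevant proposition must then fail at $\widehat\bx$. In cases (a) and (b), Lemma~\ref{lem:source}(ii) shows that rounding the marginal $\bv$ of $\widehat\bx$ gives a satisfying assignment. In case (c), rounding $t$ does so. In case (d), we get $\widehat\bx^\top B\widehat\bx>-\mu$. Each of these outcomes can be tested in polynomial time, and none can occur on a no-instance. The algorithm therefore decides 3SAT or \textsc{Clique}.
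\end{proof}

By Lemma~\ref{lem:classes}, all four cases apply to entropic utility with any fixed $\theta>0$. Cases (a), (c) and (d) then lie in the class of games covered by~\cite[Theorem~2]{sinha}, and they replace its range $\epsilon\le\epsilon_0$ by $\epsilon<1$. Cases (a) and (c) do the same for every law-invariant utility that is strictly concave modulo translations.

The hypothesis on $\rho_F$ in (a) and (b) cannot be removed, since the game is an ordinary bimatrix game when both players are risk neutral. The same is true when $K=1$. When $n_L=1$ or $n_F=1$, the optimistic problem is a convex program.

\section{Equilibrium Computation Approaches}

In this section both players use entropic utility, with fixed rational parameters $\theta_L,\theta_F>0$. An exact best response need not be rational, so we give the follower a tolerance too. For rational $\delta\in(0,1/2)$, a \emph{$\delta$-solution} is a rational profile with
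\[
\reg(\bx,\by)\le\delta\qquad\text{and}\qquad U_L(\bx,\by)\ge V^+-\delta.
\]
This relaxes the response requirement of a $\delta$-Stackelberg equilibrium. Our reductions still apply to it. On a yes-instance, a $\delta$-solution has $\by(T)\ge1-\delta$. On a no-instance, Propositions~\ref{prop:samples}--\ref{prop:follower} give $\by(T)\le\delta/\Gamma_i$. Hence a $\delta$-solution decides the source problem whenever
\begin{equation}\label{eq:tolerance}
\delta\le\min\{1,\Gamma_i\}/3.
\end{equation}

Write $\pi(\bz)=\nabla\rho_F(\bz)$, so that $\pi_k(\bz)=p_ke^{-\theta_Fz_k}/\sum_{k'}p_{k'}e^{-\theta_Fz_{k'}}$. Concavity gives
\begin{equation}\label{eq:firstorder}
\reg(\bx,\by)\le\max_{j\in A_F}\pi(\bg_F(\bx,\by))^\top\bigl(\bg_F(\bx,j)-\bg_F(\bx,\by)\bigr).
\end{equation}
By Lemma~\ref{lem:certificate}(i), the right side is zero at a best response.

\paragraph{Support Enumeration.}
When Proposition~\ref{prop:sparse} bounds both supports, the problem splits into polynomially many problems of bounded dimension.

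\begin{theorem}[Complexity by dimension]\label{thm:dimension}
Fix entropic utilities as above and an integer $c$. A $\delta$-solution can be computed in time polynomial in the input size and $\log(1/\delta)$ for
\begin{enumerate}
\item[(i)] games in which at least two of $n_L,n_F,K$ are at most $c$;
\item[(ii)] games that satisfy Assumption~\ref{ass:ati} and have $K\le c$.
\end{enumerate}
Unless $\mathrm P=\mathrm{NP}$, there is no such algorithm for games with $K=2$, for games with $n_L=2$ satisfying Assumption~\ref{ass:ati}, or for games with $n_F=2$ satisfying Assumption~\ref{ass:ati}.
\end{theorem}

\begin{table}[t]
\centering
\caption{Computing a $\delta$-solution for fixed entropic utilities, with $\delta$ given in binary.}\label{tab:summary}
\medskip
\begin{tabular}{lll}
\toprule
Bounded dimensions & All games & Under Assumption~\ref{ass:ati}\\
\midrule
$n_L$ only & NP-hard for $n_L=2$ & NP-hard for $n_L=2$\\
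$n_F$ only & NP-hard for $n_F=2$ & NP-hard for $n_F=2$\\
$K$ only & NP-hard for $K=2$ & polynomial\\
at least two & polynomial & polynomial\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}
In cases (i) and (ii), Proposition~\ref{prop:sparse} gives an optimistic equilibrium $(\bx^*,\by^*)$ whose two supports have size at most a constant $c'$ depending only on $c$. Let $\beta$ be a small constant multiple of $\delta$. Let $E_\nu$ be a Taylor polynomial of $z\mapsto e^{-\theta_\nu z}$, of degree $O(\log(1/\beta))$, with error at most $\beta$ on $[0,1]$. Define
\begin{align*}
\Phi(\bx,\by)&=\sum_kp_kE_L\bigl(g_{L,k}(\bx,\by)\bigr),\\
\Psi_j(\bx,\by)&=\sum_kp_kE_F\bigl(g_{F,k}(\bx,\by)\bigr)\bigl(g_{F,k}(\bx,j)-g_{F,k}(\bx,\by)\bigr)\qquad(j\in A_F).
\end{align*}
Let $\mathcal S$ be the set of profiles that have supports of size at most $c'$ and satisfy $\Psi_j\le\beta$ for all $j$. It contains $(\bx^*,\by^*)$, because the right side of~\eqref{eq:firstorder} vanishes there.

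Enumerating the supports expresses $\mathcal S$ as a union of polynomially many compact sets, each defined by polynomial inequalities in at most $2c'$ variables. In a fixed number of variables, feasibility of such a system is decidable in time polynomial in the number of inequalities, their degrees, and the bit length of their coefficients~\cite{renegar}. We apply bisection first to the value of $\Phi$ and then to the coordinates. This finds a rational box of $\ell_1$-diameter at most $\beta$ containing a point $(\bx,\by)\in\mathcal S$ with $\Phi(\bx,\by)\le\min_{\mathcal S}\Phi+\beta$. We output any rational profile in this box, which linear programming provides.

At $(\bx,\by)$ we have $e^{-\theta_LU_L(\bx,\by)}\le e^{-\theta_LV^+}+3\beta$, and hence $U_L(\bx,\by)\ge V^+-3\beta e^{\theta_L}/\theta_L$. The denominator of $\pi$ is at least $e^{-\theta_F}$, so~\eqref{eq:firstorder} gives $\reg(\bx,\by)\le2\beta e^{\theta_F}$. By~\eqref{eq:penalty}, each $U_\nu$ is $1$-Lipschitz in the $\ell_1$-norm on profiles. Passing to the output therefore costs the leader at most $\beta$ and increases the regret by at most $2\beta$. For a suitable constant $\beta/\delta$, the output is a $\delta$-solution.

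For the lower bounds, entropic utility gives
\[
\Gamma_2=\frac1{16\theta_F}\log\Bigl(1+\frac{\cosh(4\theta_F\sigma)-1}M\Bigr)\ge\frac1{16\theta_F}\log\Bigl(1+\frac{8\theta_F^2\sigma^2}M\Bigr).
\]
Together with the formulas for $\Gamma_1$ and $\Gamma_3$, this shows that~\eqref{eq:tolerance} can be met in each reduction with $\log(1/\delta)$ polynomial in the size of the source instance.
\end{proof}

\paragraph{Sampling and Linear Programming.}
For constant $\delta$, neither a dimension bound nor Assumption~\ref{ass:ati} is needed. We guess approximations of the two equilibrium reward vectors. This fixes the follower's weights and leaves a linear program for the commitment.

\begin{theorem}[Approximation scheme]\label{thm:ptas}
For fixed entropic utilities as above, a $\delta$-solution of any game can be computed in time $(n_Ln_F)^{O(1/\delta^2)}$ times a polynomial in the input size and $1/\delta$. Unless $\mathrm P=\mathrm{NP}$, it cannot be computed in time polynomial in the input size and $1/\delta$, even when $n_F=2$ and Assumption~\ref{ass:ati} holds.
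\end{theorem}

\begin{proof}
The lower bound follows from~\eqref{eq:tolerance} and $\Gamma_3=\Theta(n^{-18})$.

For the algorithm, write $\|\bz\|=\sum_kp_k|z_k|$ and fix an integer $\Lambda\ge\max\{e^{\theta_L},e^{\theta_F},2\theta_Fe^{\theta_F}\}$. On $[0,1]^K$, the $k$th partial derivative of either utility is at most $\Lambda p_k$. Hence $\rho_L$ and $\rho_F$ are $\Lambda$-Lipschitz there in this norm. Also $\|\pi(\bz)-\pi(\bz')\|_1\le\Lambda\|\bz-\bz'\|$ on this cube. Indeed, the vectors of numerators of $\pi$ differ by at most $\theta_F\|\bz-\bz'\|$ in $\ell_1$-norm, and normalizing them multiplies this distance by at most $2e^{\theta_F}$.

Put $\beta=\delta/(5\Lambda)$ and $S=\lceil4/\beta^2\rceil$, and enumerate all lists of $S$ pure action pairs. For each list, let $\widehat\by$ be the empirical distribution of its follower actions, and let $\bz_\nu$ be the average of its reward vectors for player $\nu$. Compute a rational $\widehat\bq$ with $\|\widehat\bq-\pi(\bz_F)\|_1\le\beta$. Use linear programming to look for $\bx\in\Delta(A_L)$ with
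\begin{equation}\label{eq:lp}
\|\bg_\nu(\bx,\widehat\by)-\bz_\nu\|\le\beta\quad(\nu=L,F),\qquad
\widehat\bq^\top\bigl(\bg_F(\bx,j)-\bz_F\bigr)\le3\Lambda\beta\quad(j\in A_F).
\end{equation}
Among the feasible lists, choose one with the largest value of $\rho_L(\bz_L)$, evaluated to within $\beta$, and output its pair $(\bx,\widehat\by)$.

Every solution of~\eqref{eq:lp} has regret at most $\delta$, because for all $\by$,
\[
U_F(\bx,\by)\le\rho_F(\bz_F)+\pi(\bz_F)^\top\bigl(\bg_F(\bx,\by)-\bz_F\bigr)\le\rho_F(\bz_F)+4\Lambda\beta\le U_F(\bx,\widehat\by)+5\Lambda\beta.
\]
It also satisfies $U_L(\bx,\widehat\by)\ge\rho_L(\bz_L)-\Lambda\beta$.

It remains to exhibit a good feasible list. Let $(\bx^*,\by^*)$ be an optimistic equilibrium with reward vectors $\bg_\nu^*$, and draw $S$ pairs independently from $\bx^*\otimes\by^*$. The $k$th coordinate of $\bz_\nu$, and that of $\bg_\nu(\bx^*,\widehat\by)$, is an average of $S$ independent $[0,1]$-valued variables with mean $g^*_{\nu,k}$. Its expected absolute error is at most $1/(2\sqrt S)$. So some list satisfies
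\[
\sum_{\nu\in\{L,F\}}\bigl(\|\bz_\nu-\bg_\nu^*\|+\|\bg_\nu(\bx^*,\widehat\by)-\bg_\nu^*\|\bigr)\le2/\sqrt S\le\beta.
\]
For this list, $\bx^*$ meets the first constraints of~\eqref{eq:lp}. For the others, start from $\pi(\bg_F^*)^\top(\bg_F(\bx^*,j)-\bg_F^*)\le0$. Replacing the subtracted vector $\bg_F^*$ by $\bz_F$ adds at most $\Lambda\beta$. Replacing $\pi(\bg_F^*)$ by $\widehat\bq$ then adds at most $\Lambda\beta+\beta$. Thus the list is feasible, and it has $\rho_L(\bz_L)\ge V^+-\Lambda\beta$. The output therefore gives the leader at least $V^+-2\Lambda\beta-2\beta\ge V^+-\delta$.
\end{proof}

\section{Conclusion}

Unless $\mathrm P=\mathrm{NP}$, no efficient algorithm has a nontrivial worst-case guarantee against an exactly optimizing follower whose law-invariant convex-risk utility is not risk neutral. For entropic utilities with fixed parameters, we also determined which bounds on the dimensions restore tractability when the follower has an exponentially small tolerance. Any constant tolerance restores it in all dimensions. We do not know whether two follower actions suffice for hardness under every law-invariant utility that is strictly concave modulo translations. It also remains open whether Theorem~\ref{thm:dimension}(ii) extends to an exactly optimizing follower.

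\appendix
\section{Missing Proofs}\label{app:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:classes}}]
Since probabilities are rational, $X$ can be realized on a uniform finite space. All permutations of $X$ have the same utility, and their average is the constant $\E X$. Concavity gives $\rho(X)\le\E X$. If $X$ is nonconstant and $\rho$ is strictly concave modulo translations, then
\[
\tfrac12\bigl(\rho(X)+\E X\bigr)<\rho\bigl(\tfrac12(X+\E X)\bigr)\le\E X,
\]
so $\rho(X)<\E X$.

For entropic utility, let $f(s)=\log\E e^{-sX}$. Then $f(0)=0$, $f'(0)=-\E X$ and $f''(0)=\Var X$. Up to sign, $f'''(s)$ is the third central moment of $X$ under a reweighted distribution, so $|f'''(s)|\le8\|X\|_\infty^3$. Taylor's theorem applied to $\rho(X)=-f(\theta)/\theta$ gives~\eqref{eq:quadratic} with $C=4\theta^2/3$.

For shortfall utility, put $a=\rho(X)-\E X$ and note that $|\rho(X)|\le\|X\|_\infty$. For $\|X\|_\infty\le1$, expanding the defining equation gives
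\[
\varphi'(0)\,a+\tfrac12\varphi''(0)\,(\Var X+a^2)=O(\|X\|_\infty^3),
\]
with a constant that depends only on $\varphi$. Since $|a|\le2\|X\|_\infty$, this implies $a=O(\|X\|_\infty^2)$. The term $a^2$ can then be absorbed in the error, which gives~\eqref{eq:quadratic} with $\theta=\varphi''(0)/\varphi'(0)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:certificate}}]
(i) Let $\bq$ minimize~\eqref{eq:dual}, let $\by$ be a best response, and put $\bg=\bg_F(\bx,\by)$. Duality and~\eqref{eq:penalty} give
\[
\rho_F(\bg)=\alpha_F(\bq)+\max_j\bq^\top\bg_F(\bx,j)\ge\alpha_F(\bq)+\bq^\top\bg\ge\rho_F(\bg).
\]
Both inequalities are thus equalities. The first gives $\supp\by\subseteq J_F(\bx,\bq)$. The second gives $\rho_F(\bz)\le\alpha_F(\bq)+\bq^\top\bz=\rho_F(\bg)+\bq^\top(\bz-\bg)$ for all $\bz$.

(ii) The supergradient inequality and the support condition give, for every $\by'$,
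\[
U_F(\bx,\by')\le U_F(\bx,\by)+\bq^\top\bigl(\bg_F(\bx,\by')-\bg_F(\bx,\by)\bigr)=U_F(\bx,\by)-\sum_jy'_j\,\ell_j(\bx,\bq).
\]
The deficits are nonnegative, so both claims follow.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:sparse}}]
(i) Start with any optimistic equilibrium. By Carath\'eodory's theorem, $\bx$ can be replaced by a commitment with at most $2Kn_F+1$ actions that gives the same vectors $\bg_\nu(\bx,j)$ for all $\nu$ and $j$. Next, $\by$ can be replaced by a response with at most $2K+1$ actions that gives the same $\bg_L(\bx,\by)$ and $\bg_F(\bx,\by)$. Neither step changes the regret or the leader's utility.

(ii) Choose an optimistic equilibrium $(\bx,\by)$ that maximizes $\|\bx\|_2$. Let $\bq$ be the minimizer from Assumption~\ref{ass:ati}, and put $J=J_F(\bx,\bq)$. The vectors $\bg_F(\bx,j)$, $j\in J$, are affinely independent and lie in a hyperplane of $\R^K$ with normal $\bq$. Hence $|J|\le K$. By Lemma~\ref{lem:certificate}(i), $\bq$ certifies $\by$, so $|\supp\by|\le K$.

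Extend $\bg_\nu$ linearly in its first argument, and consider the following conditions on a vector $\bd$ supported on $\supp\bx$:
\[
\one^\top\bd=0,\qquad\bg_L(\bd,\by)=\bg_F(\bd,\by)=\zero,\qquad\bq^\top\bg_F(\bd,j)\text{ is the same for all }j\in J.
\]
These are $1+2K+(|J|-1)\le3K$ homogeneous linear equations. If $|\supp\bx|>3K$, they have a nonzero solution. Scale it so that $\bx\pm\bd$ are commitments and the actions outside $J$ keep positive deficits. Then $J_F(\bx\pm\bd,\bq)=J$, and both players' reward vectors under $\by$ are unchanged. So $\bq$ still certifies $\by$, and by Lemma~\ref{lem:certificate}(ii) both pairs $(\bx\pm\bd,\by)$ are optimistic equilibria. One of $\bx\pm\bd$ has larger Euclidean norm than $\bx$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:source}}]
Let $\mathcal F$ have $n$ variables. Introduce nonnegative unknowns $b_i$ and $w_{ij}$ for $1\le i,j\le n$. Give the two literals of variable $i$ the values $b_i$ and $1-b_i$. Require that the literal values in each clause sum to at least $1$, and that for all $i,j$,
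\begin{gather}
b_i\le1,\qquad w_{ii}=b_i,\qquad w_{ij}\le b_i,\qquad w_{ij}\le b_j,\qquad w_{ij}\ge b_i+b_j-1,\label{eq:linearization}\\
t=\sum_j3^{-j}b_j,\qquad t\,b_i=\sum_j3^{-j}w_{ij}.\label{eq:moments}
\end{gather}
Write each equation as two inequalities. Then turn every inequality into an equation by adding a nonnegative slack. Let $z_1,\dots,z_{N-1}$ list all unknowns other than $t$, including the slacks. Substitute $z_l=2Nv_l$, and multiply each term that contains no $z_l$ by $\sum_{l=1}^Nv_l$. On $\Delta_N$ the system now reads $\widetilde P(t)\bv=\zero$, with $\widetilde P$ affine in $t$. Let $Q\ge1$ be an integer that bounds the magnitudes of the entries of $2\widetilde P(0)$ and $2\widetilde P(1)$. Set
\[
P(t)=\widetilde P(t)/Q,\qquad\gamma_0=27^{-n}/100,\qquad\gamma=\gamma_0/Q.
\]

(i) Given a satisfying assignment $b\in\{0,1\}^n$, take $w_{ij}=b_ib_j$ and $t=\sum_j3^{-j}b_j\in[0,1]$. All constraints hold, and every $z_l$ lies in $[0,2]$. Hence $\sum_{l<N}v_l\le1$, and $v_N$ takes the remaining mass.

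(ii) If $\|P(t)\bv\|_\infty\le\gamma$, the corresponding $b_i$ and $w_{ij}$ are nonnegative and violate each original constraint by at most $\gamma_0$. Put
\[
c_i=\min\{b_i,1\},\qquad a_i=c_i(1-c_i),\qquad C_{ij}=w_{ij}-c_ic_j.
\]
Then $0\le b_i-c_i\le\gamma_0$. We show that every $a_i$ is small. Both of the numbers
\begin{align*}
\min\{c_i,c_j\}-c_ic_j&=\min\{c_i(1-c_j),\,c_j(1-c_i)\},\\
c_ic_j-\max\{0,c_i+c_j-1\}&=\min\{c_ic_j,\,(1-c_i)(1-c_j)\}
\end{align*}
are at most $\min\{a_i,a_j\}$. For the first, distinguish whether $c_i\le c_j$; for the second, whether $c_i+c_j\le1$. Therefore~\eqref{eq:linearization} and $w_{ij}\ge0$ imply
\begin{equation}\label{eq:covariance}
|C_{ij}|\le\min\{a_i,a_j\}+2\gamma_0,\qquad C_{ii}\ge a_i-\gamma_0.
\end{equation}
Eliminating $t$ from~\eqref{eq:moments} gives $|\sum_j3^{-j}(w_{ij}-b_ib_j)|\le(1+b_i)\gamma_0\le3\gamma_0$. Since $|b_ib_j-c_ic_j|\le3\gamma_0$ and $\sum_j3^{-j}<1/2$, we get $|\sum_j3^{-j}C_{ij}|\le5\gamma_0$. Isolating the term $j=i$ and using~\eqref{eq:covariance} yields
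\[
3^{-i}a_i\le6\gamma_0+\sum_{j<i}3^{-j}a_j+a_i\sum_{j>i}3^{-j}.
\]
Let $S_i=6\gamma_0+\sum_{j\le i}3^{-j}a_j$. Since $\sum_{j>i}3^{-j}\le3^{-i}/2$, the last display gives $3^{-i}a_i\le2S_{i-1}$, that is, $S_i\le3S_{i-1}$. Hence $a_i\le3^iS_i\le6\cdot9^n\gamma_0$.

Let $\bar b_i\in\{0,1\}$ be nearest to $c_i$. Then
\[
|b_i-\bar b_i|\le\gamma_0+2a_i\le13\cdot9^n\gamma_0<3^{-n}/7.
\]
Under $\bar b$, the literal values of each clause sum to at least $1-\gamma_0-1/7>0$. So $\bar b$ satisfies $\mathcal F$. It is obtained from $\bv$ by rounding the numbers $b_i$. Finally, $|t-\sum_j3^{-j}\bar b_j|\le\gamma_0+3^{-n}/14<3^{-n}/2$. Thus $\bar b$ is also the $n$-digit ternary expansion of the integer nearest to $3^nt$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:weights}}]
By Lemma~\ref{lem:classes}, some $[0,1]$-valued $X$ has $\rho_F(X)<\E X$. On its probability space, the convex function $\E-\rho_F$ is positive somewhere on the unit cube, and hence at a vertex $\one_A$. Put $p=\mathbb P(A)$. Then $0<p<1$, since $\E-\rho_F$ vanishes on constants.

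The function $f(s)=\rho_F(s\one_A)$ is concave and continuous, with $f(0)=0$, $0\le f(1)<p$ and $f(-1)\le-p$. Choose rationals with $f(1)<\lambda_0<\lambda_1<p$. By continuity there is a rational $R\in(0,1)$ with $f(R)<\lambda_0R$ and $f(-R)<-\lambda_1R$. For $\lambda\in[\lambda_0,\lambda_1]$, the concave function $f(s)-\lambda s$ is zero at $0$ and negative at $\pm R$. It therefore attains its maximum over $\R$ at some $s\in(-R,R)$, and $\lambda\in\partial f(s)$.

On the two-point space, law invariance and translation equivariance give $\rho_F(z_1,z_2)=z_2+f(z_1-z_2)$. Since $h_1(s)-h_2(s)=s$, it follows that $(\lambda,1-\lambda)\in\partial\rho_F(\bh(s))$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:samples}}]
In either game, let $\bq$ be a distribution that places total weight $\lambda$ on the first sample or its parts. Put
\[
t=\lambda t_1+(1-\lambda)t_2=\frac{\lambda-\lambda_0}{\lambda_1-\lambda_0}.
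\]
The matrix $\widehat P$ is affine in its argument, and the extra reward in the split game lies between $0$ and $\eta\gamma/4$. So for every $j\ge1$,
\begin{equation}\label{eq:sandwich}
\eta\bigl((\widehat P(t)\bv)_j-\gamma/2\bigr)\le\bq^\top\bigl(\bg_F(\bx,j)-\bg_F(\bx,0)\bigr)\le\eta\bigl((\widehat P(t)\bv)_j-\gamma/4\bigr).
\end{equation}

(i) Take $t\in[0,1]$ and $\bv$ with $P(t)\bv=\zero$, and put $\lambda=\lambda_0+t(\lambda_1-\lambda_0)$. Choose $s$ by Lemma~\ref{lem:weights}, and let $\bx$ realize $(\bv,s)$. In the two-sample game, $\bq=(\lambda,1-\lambda)$ is a supergradient at $\bg=\bg_F(\bx,0)$.

In the split game, let $\bq$ spread $\lambda$ evenly over the parts of the first sample. For any reward $\bz$, let $\bar\bz$ be its average over all permutations of these parts. Both $\bar\bz$ and $\bg$ are constant on the parts, so they can be viewed as rewards on the two-point space. Law invariance and concavity give
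\[
\rho_F(\bz)\le\rho_F(\bar\bz)\le\rho_F(\bg)+\bq^\top(\bar\bz-\bg)=\rho_F(\bg)+\bq^\top(\bz-\bg).
\]
So $\bq$ is again a supergradient at $\bg$.

In both games, the upper bound in~\eqref{eq:sandwich} gives $J_F(\bx,\bq)=\{0\}$. Thus $\bq$ certifies action $0$, and by Lemma~\ref{lem:certificate}(ii) it is the only best response.

(ii) Let $\bq$ minimize~\eqref{eq:dual} at $\bx$, and define $t$ from $\bq$ as above. By hypothesis, $(\widehat P(t)\bv)_j>\gamma$ for some $j$. The lower bound in~\eqref{eq:sandwich} gives $\ell_0(\bx,\bq)\ge\eta\gamma/2$. Lemma~\ref{lem:certificate} now gives the regret bound.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:leader}}]
Fix $t$, any best response $\by^*$, and a minimizer $\bq$ of~\eqref{eq:dual}. Let $\br=\sum_{a\in A_F}y^*_a\,\br(t,a)$, so that the follower's reward is $Z(\br)$. Put $w_k=q_{(k,-)}-q_{(k,+)}$. Then $\bq^\top Z(\br')=1/2-\bw^\top\br'$ for all $\br'$. Write
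\[
c(a)=\bw^\top\br(t,a),\qquad\kappa=\bw^\top\br,\qquad W=\|\bw\|_\infty.
\]
By Lemma~\ref{lem:certificate}(i), the deficit of action $a$ is $c(a)-\kappa\ge0$, and it is zero on $\supp\by^*$. The same lemma gives
\[
D(\br')\ge D(\br)+\bw^\top(\br'-\br)\qquad\text{for all }\br'.
\]
Taking $\br'=\zero$ gives $\kappa\ge D(\br)$. Taking for $\br'$ a signed permutation of $\br$ gives $\kappa\ge\bw^\top\br'$. We choose this signed permutation so that its signs agree with those of $\bw$ and a coordinate of largest magnitude meets a coordinate of $\bw$ of largest magnitude. Since $r_0\ge4\sigma$, the vector $4\sigma\be_0$ is a convex combination of sign changes of $\br$, so $D(\br)\ge D(4\sigma\be_0)$. In summary,
\begin{equation}\label{eq:kappa}
\kappa\ge D(4\sigma\be_0)>0,\qquad\kappa\ge W\|\br\|_\infty\ge4\sigma W.
\end{equation}
In particular, $W>0$. By~\eqref{eq:twoleader}, $2\br(t,j^-)-\br(t,j^+)=(12\sigma;\ \zero;\ 2\sigma\be_{j^-}-\sigma\be_{j^+})$. Hence
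\begin{equation}\label{eq:exchange}
\bigl|2c(j^-)-c(j^+)-12\sigma w_0\bigr|\le3\sigma W\qquad\text{for every }j.
\end{equation}

(i) Choose $t\in[0,1]$ and $\bv$ with $P(t)\bv=\zero$. Then
\[
4\sigma W\le\kappa\le\sum_jv_j\,c(j^+)\le4\sigma w_0+\sigma W.
\]
It follows that $w_0\ge3W/4$ and $\kappa\le5\sigma W$. By~\eqref{eq:exchange},
\[
2c(j^-)\ge c(j^+)+12\sigma w_0-3\sigma W\ge\kappa+6\sigma W>2\kappa.
\]
Every nontarget action thus has a positive deficit, and $\by^*(T)=1$. Since $\by^*$ was an arbitrary best response, the game is winning.

(ii) The middle block of $\br$ is $P(t)\widetilde\bv$, where $\widetilde v_j=y^*_{j^+}+y^*_{j^-}/2$. The vector $\widetilde\bv$ is nonnegative with total mass at least $1/2$. The hypothesis therefore gives $\|\br\|_\infty\ge\gamma/2=16\sigma$, and~\eqref{eq:kappa} gives $\kappa\ge16\sigma W$. By~\eqref{eq:exchange} and $c(j^-)\ge\kappa$,
\[
c(j^+)-\kappa\ge2c(j^-)-15\sigma W-\kappa\ge\kappa-15\sigma W\ge\kappa/16\ge\Gamma_2.
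\]
So every target action has deficit at least $\Gamma_2$, and Lemma~\ref{lem:certificate}(ii) completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:follower}}]
Fix $\bx$, and define $\psi(y)=\rho_F(Z(\br(\bx,y)))$ for $y\in[-1,2]$. This function is concave and equals the follower's utility on $[0,1]$. The variable $Z(\br)-1/2$ has mean zero and variance $\|\br\|_2^2/M$. For $y\in[-1,2]$ we have $\|\br(\bx,y)\|_\infty\le\tau^2+2\tau^3\le2\tau^2$ and
\[
\|\br(\bx,y)\|_2^2=\tau^4\|\bx\|_2^2-2y\tau^5\,\bx^\top B\bx+y^2\tau^6\bigl(1+\|B\bx\|_2^2\bigr).
\]
Since $1+\|B\bx\|_2^2\le M$, translation equivariance and~\eqref{eq:quadratic} give
\[
\psi(y)=\frac12-\frac{\theta\tau^4\|\bx\|_2^2}{2M}+\frac{\theta\tau^5}M\,y\,\bx^\top B\bx+e(y),\qquad|e(y)|\le(2\theta+8C)\tau^6.
\]
The choice of $\tau$ ensures $(2\theta+8C)\tau\le\theta\mu/(4M)$, so $|e(y)|\le\Gamma_3/2$.

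If $\bx^\top B\bx\ge\mu$, then $\psi(2)-\psi(1)\ge2\Gamma_3-\Gamma_3=\Gamma_3$. Concavity gives $\psi(1)-\psi(y)\ge\Gamma_3(1-y)$ on $[0,1]$, which proves (i). If $\bx^\top B\bx\le-\mu$, then $\psi(-1)-\psi(0)\ge\Gamma_3$ in the same way. Concavity gives $\psi(0)-\psi(y)\ge\Gamma_3\,y$ on $[0,1]$, which proves (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:independence}}]
It suffices to find a linear map under which the reward vectors have affinely independent images. In the split game, map a reward $\bz$ to $(z_j-z_0)_{j=1}^{2m}$, where the indices refer to the parts of the first sample. Action $0$ is sent to $\zero$, and action $j\ge1$ is sent to $(\eta\gamma/4)\be_j$.

In the other two games, the map $\bz\mapsto\bigl((z_{(k,+)}-z_{(k,-)})/2\bigr)_k$ sends $Z(\br)$ to $\br$. The last blocks of the vectors~\eqref{eq:twoleader} are positive multiples of distinct unit vectors. The two vectors $\br(\bx,0)$ and $\br(\bx,1)$ in~\eqref{eq:twofollower} differ in their first coordinate.
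\end{proof}

\end{document}
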